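\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\opt}{\mathsf{OPT}}
\DeclareMathOperator*{\Ex}{\mathsf{Ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Learning to Screen without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer has $k$ vacancies in $d$ departments. She reads $n$ applications in sequence and must shortlist or turn down each applicant on the spot. Her only guidance is last year's pile of $n$ applications, which came from the same unknown distribution. Cohen, Hassidim, Kaplan, Mansour and Moran proved that a shortlist of expected length $O(k(\log d+\log\log(n/k)+\log\log(1/\delta)))$ can capture an optimal assignment with probability $1-\delta$.

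We give a short, self-contained proof of this theorem that needs neither VC theory nor concentration inequalities. We cut the training set into $m=\lceil\log_2(d/\delta)\rceil$ blocks, let each block put a price on a vacancy in each department, and use the lowest price as the department's threshold. One exchange argument and two appeals to symmetry then give the stronger bound $k(1+2\ln m)$. A separate argument shows that the order $k\log\log(d/\delta)$ is optimal when $k=d$.
\end{abstract}

\section{Introduction}

Many allocation decisions are made in two steps: a quick screening, followed by a careful choice among the survivors. In recruitment, for instance, interviews are expensive, so the employer wants a short list. Yet she does not want to discover at the end of the season that she has turned down someone who belonged in the best team. Records from the previous season should help her tell which applicants are safe to lose.

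\citet{cohen2019} formalized this as follows. There are $k$ slots of $d$ types, and $n$ items arrive online, sampled independently from an unknown distribution. Each item is retained or discarded on arrival. With probability $1-\delta$, the retained items must suffice for a maximum-value assignment to the slots. Their main theorem says that a training set of $n$ further samples brings the expected number of retained items down to
\begin{equation}\label{eq:old}
O\bigl(k(\log d+\log\log(n/k)+\log\log(1/\delta))\bigr).
\end{equation}

Their proof learns thresholds that let through the $k$ best items of every type. To show that these thresholds generalize, it bounds a VC dimension by Sauer's lemma and invokes the relative $(p,\epsilon)$-approximation theorem of \citet{harpeled2011}. It then thins out the surviving items by a greedy rule, whose analysis takes an alternating-path lemma and a counting lemma.

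We observe that the last two lemmas, once stated in terms of \emph{prices}, do the learning as well. The price of a slot in a set of items is the amount by which the optimum drops when the slot is deleted. Every item of an optimal solution meets the price of its slot in \emph{every subset} of the input. So a threshold is safe as soon as it is at most the price in one block of the input. A training block and an input block of equal size have the same distribution, so the price in a training block is safe with probability at least $1/2$. Taking the lowest of $m$ such prices reduces the failure probability to $2^{-m}$. This replaces the entire uniform convergence argument. It also removes the term $\log\log(n/k)$ from \eqref{eq:old} and turns $\log d$ into $\log\log d$.

\paragraph{Related work.}
The model, the class of thresholds-policies, and the plan of combining thresholds with a greedy rule are due to \citet{cohen2019}, whose proof is the only earlier proof of \eqref{eq:old} that we know. Our Lemmas~\ref{lem:exchange} and~\ref{lem:fresh} are counterparts of their Lemmas~6 and~7. We do not reprove their uniform convergence theorems, which are of separate interest.

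The ideas behind both lemmas are classical. Lemma~\ref{lem:exchange} is a form of the theorem of \citet{shapley1962} that the two sides of an assignment problem are complements, and marginal values are familiar as prices in assignment markets \citep{leonard1983}. Lemma~\ref{lem:fresh} is the backwards analysis behind the sampling lemma of \citet{clarkson1995} and \citet{gartner2001}. We prove both from scratch. Repetition on independent blocks is a standard way to boost confidence. Our contribution is the choice of thresholds and the block-against-block comparison that it permits.

Thresholds computed from a sample are common in online matching \citep{korula2009,azar2014,kaplan2021}, where items are assigned on arrival and the goal is a constant fraction of the optimum. Closer to screening, \citet{ezra2018} consider a single type and allow extra items to be kept. They take an order statistic of the sample as a threshold, and they too exploit the symmetry between the sample and the input. \citet{agrawal2019} study shortlists for submodular objectives without a training set.

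\section{Model and Results}\label{sec:model}

Items come from a domain $X$ with properties $P_1,\ldots,P_d\subseteq X$ and value functions $v_i\colon P_i\to[0,1]$. We are given positive integers $k_1,\ldots,k_d$ with sum $k$. A set $C_{\text{dummy}}$ of $k$ dummy items, each having every property at value $0$, is always available at no cost. Different draws from $X$ count as different items.

\paragraph{Solutions as matchings.}
There are $k$ \emph{slots}, of which $k_i$ have type $i$. A \emph{solution} for a finite set of items $A$ is a one-to-one map from the slots to $A\cup C_{\text{dummy}}$ that fills each slot of type $i$ with an item having property $P_i$. An item $c$ in a slot of type $i$ contributes $v_i(c)$ to the value of the solution. We write $\opt(A)$ for the largest value of a solution for $A$.

\paragraph{The screening problem.}
The algorithm first receives a training set $C_{\text{train}}\sim D^n$, where $D$ is an unknown distribution on $X$. It then sees an independent sample $C=\{c_1,\ldots,c_n\}\sim D^n$ in order, and irrevocably retains or discards each item on the basis of what it has seen so far. Finally it outputs a solution for the retained items. It succeeds if this solution has value $\opt(C)$. Probabilities and expectations are over both samples.

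Like \citet[Section~4]{cohen2019}, we assume that values have no atoms: $\Pr_{c\sim D}[c\in P_i,\ v_i(c)=x]=0$ for all $i$ and $x$. The end of Section~\ref{sec:algorithm} removes this assumption by random tie-breaking.

\subsection{Results}

\begin{definition}[Thresholds-policies]
A \emph{thresholds-policy} is a vector $T=(t_1,\ldots,t_d)$. An item $c$ \emph{passes} $T$ if $c\in P_i$ and $v_i(c)\ge t_i$ for at least one $i$.
\end{definition}

The following theorem is proved in Sections~\ref{sec:prices} and~\ref{sec:algorithm}. As in the algorithm of Cohen et al., an item is retained when it passes both the learned policy and a greedy test.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $m=\lceil\log_2(d/\delta)\rceil$. There is an efficient algorithm that computes a thresholds-policy $T$ from $C_{\text{train}}\sim D^n$ and screens $C\sim D^n$ using $T$, with these guarantees:
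\begin{itemize}
\item Its output is an optimal solution for $C$ with probability at least $1-\delta$.
\item It retains at most $k(1+2\ln m)$ items in expectation.
\end{itemize}
\end{theorem}

Since $m\le(1+\log_2 d)(1+\log_2(1/\delta))$, the bound is at most
\[
k\Bigl(1+2\ln(1+\log_2 d)+2\ln\bigl(1+\log_2(1/\delta)\bigr)\Bigr).
\]
Thus Theorem~\ref{thm:main} implies \eqref{eq:old}, which is Theorem~4 of \citet{cohen2019}. (As usual, logarithms inside $O(\cdot)$ are taken to be at least $1$.) It does not need their assumption $d\ll k\ll n$.

One may ask whether the remaining dependence on $d$ is an artifact of the proof. Section~\ref{sec:lower}, which is independent of the proof of Theorem~\ref{thm:main}, shows that it is not.

\begin{theorem}\label{thm:lower}
Let $k_1=\cdots=k_d=1$, $0<\delta\le 1/100$ and $n\ge d\ln(d/\delta)$. There is a distribution $D$ on which every algorithm that succeeds with probability at least $1-\delta$, even one that knows $D$, retains at least
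$\frac k5\bigl\lfloor\log_2\bigl(\tfrac14\ln(d/\delta)\bigr)\bigr\rfloor$
items in expectation.
\end{theorem}

This sharpens the lower bound $\Omega(k\log\log(1/\delta))$ of \citet[Theorem~5]{cohen2019}. Like theirs, it concerns only the case $k=d$.

\section{Prices}\label{sec:prices}

Let $\opt_{-i}(A)$ be the optimal value for $A$ after one slot of type $i$ is deleted; it does not matter which one. The \emph{price} of type $i$ in $A$ is
\[
p_i(A)=\opt(A)-\opt_{-i}(A).
\]
It takes two maximum-weight matching computations to find a price. We view $p(A)=(p_1(A),\ldots,p_d(A))$ as a thresholds-policy. For example, when $d=1$ the price is the $k$th largest value in $A\cup C_{\text{dummy}}$.

We first show that prices taken from any part of the input never exclude an item of an optimal solution.

\begin{lemma}[Optimal items meet all prices]\label{lem:exchange}
If an optimal solution for $C$ puts an item $c$ in a slot of type $i$, then $v_i(c)\ge p_i(A)$ for every $A\subseteq C$.
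\end{lemma}

\begin{proof}
Let $g$ be this solution, let $s_0$ be the slot of $c$, and let $f$ be an optimal solution for $A$. Define a walk from $s_0$: if $g$ puts the item $f(s_j)$ in a slot other than $s_0$, call that slot $s_{j+1}$; otherwise stop. Since $f$ and $g$ are one-to-one and $s_0$ is never revisited, no slot repeats. So the walk stops at some $s_r$. Then $g(s_{j+1})=f(s_j)$ for $j<r$, and $g$ does not use $f(s_r)$ outside $s_0$.

Now exchange the two solutions along the walk.
\begin{itemize}
\item Let $g'$ agree with $f$ on $s_0,\ldots,s_r$ and with $g$ elsewhere. Its items are those of $g$, with $f(s_r)$ in place of $c$. So it is a solution for $C$.
\item Let $f'$ omit $s_0$, agree with $g$ on $s_1,\ldots,s_r$, and agree with $f$ elsewhere. Its items are those of $f$ except $f(s_r)$. So it is a solution for $A$ with the slot $s_0$ deleted.
\end{itemize}
The only contribution lost in the exchange is that of $c$ in $s_0$. Therefore
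\[
\opt(C)+\opt(A)-v_i(c)=\text{value}(g')+\text{value}(f')\le\opt(C)+\opt_{-i}(A),
\]
which rearranges to the claim.
\end{proof}

Next we show that a fresh item rarely meets the prices of a sample.

\begin{lemma}[Fresh items rarely pass]\label{lem:fresh}
Let $a\ge0$, and let $A\sim D^a$ and $c\sim D$ be independent. Then $\Pr[c\text{ passes }p(A)]\le k/(a+1)$.
\end{lemma}

\begin{proof}
Call an item of $A\cup\{c\}$ \emph{essential} if removing it lowers the optimum of this set. An optimal solution uses every essential item, so there are at most $k$ of them. The $a+1$ items are i.i.d., so $c$ is essential with probability at most $k/(a+1)$.

If $c$ passes $p(A)$, then almost surely $v_i(c)>p_i(A)$ for some $i$, because values have no atoms. Putting $c$ in a slot of type $i$ gives $\opt(A\cup\{c\})\ge v_i(c)+\opt_{-i}(A)>\opt(A)$, so $c$ is essential.
\end{proof}

\section{An Algorithm Based on Learning Prices}\label{sec:algorithm}

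Let $b=\lfloor n/m\rfloor$, which may be $0$, and note that $b+1>n/m$. The algorithm has three steps.
\begin{enumerate}
\item Cut the first $mb$ training items into consecutive blocks $A_1,\ldots,A_m$ of size $b$. Define $T$ by $t_i=\min_j p_i(A_j)$.
\item Retain $c_\ell$ if and only if it passes both $T$ and $p(\{c_1,\ldots,c_{\ell-1}\})$. The second condition is the greedy test.
\item Output an optimal solution for the retained items.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Optimality.} For the analysis, cut $C$ into blocks $B_1,\ldots,B_m$ in the same way. Fix a type $i$. The $2m$ blocks are i.i.d., so the $m$ events $p_i(A_j)>p_i(B_j)$ are independent, and each has probability at most $1/2$. Hence, with probability at least $1-d2^{-m}\ge1-\delta$, every type $i$ has an index $j$ such that
\[
t_i\le p_i(A_j)\le p_i(B_j).
\]
Suppose this holds, and fix an optimal solution for $C$. If it puts $c_\ell$ in a slot of type $i$, then Lemma~\ref{lem:exchange} gives both $v_i(c_\ell)\ge p_i(B_j)\ge t_i$ and $v_i(c_\ell)\ge p_i(\{c_1,\ldots,c_{\ell-1}\})$. So all of its non-dummy items are retained, and the output is optimal.

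\emph{Number of retained items.} An item that passes $T$ passes some $p(A_j)$. By Lemma~\ref{lem:fresh} and a union bound, $c_\ell$ passes $T$ with probability at most $mk/(b+1)\le m^2k/n$. By the same lemma, it passes the greedy test with probability at most $k/\ell$. The expected number of retained items is therefore at most
\[
k\sum_{\ell=1}^n\min\Bigl\{\frac{m^2}{n},\frac1\ell\Bigr\}
\le k\left(\int_0^{n/m^2}\frac{m^2}{n}\,dx+\int_{n/m^2}^{n}\frac{dx}{x}\right)
=k(1+2\ln m).\qedhere
\]
\end{proof}

\paragraph{Values with atoms.}
For an arbitrary $D$, give each drawn item an independent uniform label $u(c)\in[0,1]$, and give the dummies label $0$. Replace $v_i(c)$ by the pair $(v_i(c),u(c))$, adding pairs coordinatewise and comparing them lexicographically. The proofs above only add, subtract and compare values, and a fresh item hits any given pair with probability $0$, so they apply unchanged. A lexicographically optimal solution is optimal for the original values. Thus Theorem~\ref{thm:main} holds for every $D$, with ties at a threshold broken by the labels.

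\section{A Lower Bound}\label{sec:lower}

We use the distribution of \citet[Section~6.2]{cohen2019}, together with their idea of counting high values that are the best so far. The extra $\log\log d$ comes from treating all the properties at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let each item have a single, uniformly random property and an independent uniform value in $[0,1]$. Almost surely, success requires retaining the best item of every property that appears. Put $L=\frac14\ln(d/\delta)$, so that $L>1$ and $n\ge4Ld$. Call an item \emph{high} if its value is at least $1-Ld/n$. A draw is a high item of a given property with probability $L/n\le1/4$.

Fix a power of two $\ell\in[n/L,n]$; in particular $\ell\ge4$. Call one of the first $\ell$ items a \emph{leader} if it is high and is the best of its property among these items. Each property has a leader with probability $1-(1-L/n)^\ell\ge1-1/e$, and by symmetry the leader's position is uniform in $\{1,\ldots,\ell\}$. So the expected number of leaders in the window $(\ell/2,\ell]$ is at least $(1-1/e)d/2>0.31d$.

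Let $Y\le d$ be the number of discarded leaders. Condition on the run of the algorithm through step $\ell$. Let $N$ count the discarded leaders whose property receives no further high item. If $N>0$, the algorithm fails. A given property receives no further high item with probability
\[
q=(1-L/n)^{n-\ell}\ge e^{-2L}=\sqrt{\delta/d},
\]
and for two given properties this probability is $(1-2L/n)^{n-\ell}\le q^2$. Hence $\Ex[N]=Yq$ and $\Ex[N^2]\le Yq+(Yq)^2$. By the Cauchy--Schwarz inequality,
\[
\Pr[N>0]\ge\frac{Yq}{1+Yq}\ge\frac{Y}{d+1/q}.
\]
Removing the conditioning gives $\Ex[Y]\le\delta(d+1/q)\le\delta d+\sqrt{\delta d}\le0.11d$.

The algorithm therefore retains at least $0.31d-0.11d=k/5$ items from $(\ell/2,\ell]$ in expectation. There are at least $\lfloor\log_2L\rfloor$ powers of two in $[n/L,n]$, and their windows are disjoint.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrawal et al.(2019)]{agrawal2019}
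S.~Agrawal, M.~Shadravan, and C.~Stein.
Submodular secretary problem with shortlists.
In \emph{ITCS}, 2019. arXiv:1809.05082.

\bibitem[Azar et al.(2014)]{azar2014}
P.~D. Azar, R.~Kleinberg, and S.~M. Weinberg.
Prophet inequalities with limited information.
In \emph{SODA}, 2014. arXiv:1307.3736.

\bibitem[Clarkson(1995)]{clarkson1995}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem[Cohen et al.(2019)]{cohen2019}
A.~Cohen, A.~Hassidim, H.~Kaplan, Y.~Mansour, and S.~Moran.
Learning to screen.
In \emph{NeurIPS}, 2019. Numbering refers to arXiv:1902.04741.

\bibitem[Ezra et al.(2018)]{ezra2018}
T.~Ezra, M.~Feldman, and I.~Nehama.
Prophets and secretaries with overbooking.
In \emph{EC}, 2018. arXiv:1805.05094.

\bibitem[G\"artner and Welzl(2001)]{gartner2001}
B.~G\"artner and E.~Welzl.
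A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25(4):569--590, 2001.

\bibitem[Har-Peled and Sharir(2011)]{harpeled2011}
S.~Har-Peled and M.~Sharir.
Relative $(p,\epsilon)$-approximations in geometry.
\emph{Discrete \& Computational Geometry}, 45(3):462--496, 2011.

\bibitem[Kaplan et al.(2021)]{kaplan2021}
H.~Kaplan, D.~Naori, and D.~Raz.
Online weighted matching with a sample.
arXiv:2104.05771, 2021.

\bibitem[Korula and P\'al(2009)]{korula2009}
N.~Korula and M.~P\'al.
Algorithms for secretary problems on graphs and hypergraphs.
In \emph{ICALP}, pages 508--520, 2009.

\bibitem[Leonard(1983)]{leonard1983}
H.~B. Leonard.
Elicitation of honest preferences for the assignment of individuals to positions.
\emph{Journal of Political Economy}, 91(3):461--479, 1983.

\bibitem[Shapley(1962)]{shapley1962}
L.~S. Shapley.
Complements and substitutes in the optimal assignment problem.
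\emph{Naval Research Logistics Quarterly}, 9(1):45--48, 1962.

\end{thebibliography}

\end{document}
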